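# FROM TAILS TO WINDOWS: SHARP INPUT-AWARE STATE REDUCTION FOR STATE SPACE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressing a trained state space model (SSM) means replacing its linear systems by smaller ones that remain accurate on deployment inputs. For arbitrary inputs and finite horizons, the main theorem of POISE bounds the mean-square error at order $r$ by the whole tail $\sigma_{r+1}^2+\dots+\sigma_n^2$ of the input-weighted singular values. We prove that a short window of this tail suffices. Every stable system with $p$ outputs has a stable time-invariant reduction with at most $r$ states and error at most $\sigma_{r+1}^2+\dots+\sigma_{r+p}^2$. For one output, the bound is the single term $\sigma_{r+1}^2$. The window length can be lowered further to an explicit number $\tau\le p$, which is small for systems with long memory. The resulting bound is optimal for every discarded spectrum, even against time-varying reduced models. Weighted balanced truncation can exceed it by an unbounded factor. The time-invariant reduction comes from a fixed-point theorem. We also give a direct algorithm that keeps $r$ states, uses coefficients of period $N$, and achieves window length $\tau+r/N$.

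## 1 INTRODUCTION

During generation, an SSM stores one recurrent state per system and per stream. How far these states can be shortened depends on the signals that drive them. Inside a deep network those signals are neither white nor stationary, so a useful guarantee should make no assumption about their law.

POISE (Anonymous, 2027) provides such a guarantee. Let $P_{\mathbf u}$ be the time-averaged state covariance of a system, let $Q$ be its observability Gramian, and put $\sigma_i^2=\lambda_i(P_{\mathbf u}Q)$. Theorem 1 of that paper shows that weighted balanced truncation (WBT) is stable, satisfies an exact error identity, and has mean-square error at most $\sum_{i>r}\sigma_i^2$.

That bound charges for all $n-r$ discarded directions, even when the system emits one number per step. This is costly for slowly decaying spectra. If $\sigma_i=i^{-a}$ and $n\ge2r$, the tail is at least a constant times $r^{1-2a}$, and it diverges with $n$ when $a\le1/2$. We show that a single-output system can be reduced with error at most $r^{-2a}$, for every $a>0$ and every $n$.

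We make three contributions.

**(a) A window in place of the tail.** We obtain stability, an exact error identity and an optimal choice of weight, with a bound involving only the first $\tau\le p$ discarded singular values (Theorem 1). No hypothesis is added, no state is added, and the constant is one.

**(b) A direct algorithm.** A sweep of QR factorizations produces a stable $r$-state system of period $N$ with window length $\tau+r/N$ (Theorem 2). The case $N=1$ is WBT, so this also sharpens the guarantee for POISE's own truncation.

**(c) Matching lower bounds.** The window cannot be improved for any discarded spectrum (Theorem 3). WBT can come arbitrarily close to its full tail bound while the window is arbitrarily small (Proposition 2). A different reduction is therefore necessary.

Table 1: Mean-square error bounds with at most $r$ states, for any input and horizon. The window $\omega_r(t)$ sums the first $t$ discarded values $\sigma_i^2$; see (1).

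| reduction | coefficients | general bound | one output |
|---|---|---|---|
| WBT, as analysed in POISE | constant | $\sum_{i>r}\sigma_i^2$ | $\sum_{i>r}\sigma_i^2$ |
| Theorem 1 | constant | $\omega_r(\tau)$ | $\sigma_{r+1}^2$ |
| Theorem 2, best or random phase | period $N$ | $\omega_r(\tau+r/N)$ | $\sigma_{r+1}^2+\sigma_{r+2}^2$ at $N=r$ |

## 2 RELATED WORK

**Bounds by the spectral tail.** Balanced truncation is due to Moore (1981). Balle et al. (2019) bound the squared $\ell^2$ error of a truncated weighted automaton by the sum of its squared discarded singular values. Otto et al. (2023, Theorem 2.3) balance a state covariance and identify the same sum as the minimum of a static projection cost. POISE proves that it bounds the actual output error for every input and horizon. This is the closest result to ours, and the best we know in that setting. We use its formulation and adapt its telescoping argument, which is an instance of dissipativity (Willems, 1972).

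**Bounds by the first discarded value.** For white noise, bounds without a tail are classical. Optimal Hankel-norm approximation has Hankel error $\sigma_{r+1}$ (Adamyan et al., 1971; Glover, 1984). The first block row of a Hankel matrix is the impulse response, so the squared discrete-time $\mathcal H_2$ error is at most $p\sigma_{r+1}^2$. Superoptimal approximation refines the matrix case (Treil, 1995). Related white-noise bounds hold at stationary points of the Steiglitz–McBride method (Regalia & Mboup, 1996; Mboup et al., 1997). These results concern a controllability Gramian, which satisfies $P\succeq APA^\top$. A deployment covariance need not satisfy this inequality. Weighted Hankel approximation (Latham & Anderson, 1985; Treil & Volberg, 1994) controls a weighted Hankel norm, which allows an anticausal correction that a recurrent model cannot apply.

**Techniques.** Fixed-point arguments appear in Treil & Volberg (1994) and in the existence theory for Steiglitz–McBride stationary points (Regalia et al., 1997). The idea of making an all-pass residual satisfy $r$ linear constraints by a topological argument comes from Fisher & Micchelli (1980). Our fixed-point map is built from a regularized Schur complement (Anderson & Trapp, 1975). QR recursions are standard for time-varying realizations (Dewilde & van der Veen, 1998). What is new here is the window bound for arbitrary inputs, its periodic realization, and its optimality.

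## 3 INPUT-AWARE REDUCTION WITHIN A SPECTRAL WINDOW

Let
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\qquad x_0=0$$
be a real system with $n$ states, $m$ inputs and $p$ outputs. Assume that $\rho(A)<1$ and that $(A,C)$ is observable. Fix $1\le r<n$ and an output metric $M\succ0$. Let $Q\succ0$ solve $A^\top QA-Q+C^\top MC=0$.

An *input process* is any random sequence with finite second moments. For a horizon $T$ and a reduced output $\hat y$, put
$$P_{\mathbf u}:=\frac1T\sum_{k<T}\mathbb E[x_kx_k^\top],\qquad \mathcal E:=\frac1T\sum_{k<T}\mathbb E\big[(y_k-\hat y_k)^\top M(y_k-\hat y_k)\big].$$
Reduced systems always start from the zero state. We write $\|\cdot\|$ for the Euclidean or spectral norm, and we allow matrices with no rows or no columns.

### 3.1 Windows and coordinates

Eigenvalues of positive semidefinite matrices are listed in decreasing order and padded with zeros. For $P\succeq0$ let $\sigma_i(P)^2:=\lambda_i(Q^{1/2}PQ^{1/2})$. For real $t\ge0$ let $\alpha_j(t):=\min\{1,\max\{0,t-j+1\}\}$, and define
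$$\|K\|_{(t)}:=\sum_{j\ge1}\alpha_j(t)\lambda_j(K),\qquad \omega_r(t,P):=\sum_{j\ge1}\alpha_j(t)\,\sigma_{r+j}(P)^2. \tag{1}$$
For integer $t$, the *window* $\omega_r(t,P)$ equals $\sigma_{r+1}^2+\dots+\sigma_{r+t}^2$. It is linear between integers, concave and nondecreasing in $t$, and never exceeds the tail.

Given a design weight $P\succeq0$, write $Q^{1/2}PQ^{1/2}=O\Lambda^2O^\top$ with $O$ orthogonal and $\Lambda=\operatorname{diag}(\sigma_i(P))$. Take $O^\top Q^{1/2}x$ as the state and $M^{1/2}y$ as the output, keeping the names $A,B,C,x,y$. The error is now Euclidean, and
$$A^\top A+C^\top C=I. \tag{2}$$
Let $V$ consist of the first $r$ columns of $I_n$. Let $K:=O^\top Q^{1/2}P_{\mathbf u}Q^{1/2}O$ be the deployment covariance in these coordinates, and let $K_{22}$ be its trailing block of size $n-r$.

When $P\succ0$, these coordinates differ from the balanced ones by a diagonal scaling. Thus WBT is the system $(V^\top AV,V^\top B,CV)$, and the bound $\operatorname{tr}(\Lambda_2\Pi_{22})$ of POISE equals $\operatorname{tr}K_{22}$.

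The *window length* of the system is, in the original coordinates,
$$\tau:=\operatorname{tr}(MCQ^{-1}C^\top),\qquad 0<\tau\le\min\Big\{p,\ \sum_{i=1}^n\big(1-|\lambda_i(A)|^2\big)\Big\}. \tag{3}$$
To see the inequalities, note that $\tau=\|C\|_F^2=n-\|A\|_F^2$ in the coordinates (2). There $C$ is a nonzero contraction with $p$ rows, and Schur's inequality gives $\|A\|_F^2\ge\sum_i|\lambda_i(A)|^2$.

### 3.2 The reduction and its error

A *certificate* is a triple $(W,L,U)$ in which $W$ has full row rank and
$$\begin{bmatrix}WA\\ C\end{bmatrix}=U\begin{bmatrix}W\\ L\end{bmatrix},\qquad U=\begin{bmatrix}\hat A&U_{12}\\ \hat C&U_{22}\end{bmatrix},\qquad \|U\|\le1. \tag{4}$$
It defines the reduced system
$$\hat x_{k+1}=\hat A\hat x_k+WBu_k,\qquad \hat y_k=\hat C\hat x_k. \tag{5}$$
The reduced state tracks $Wx_k$, and the residual $Lx_k$ drives the error. Put
$$\xi_k:=Wx_k-\hat x_k,\qquad w_k:=(I-U^\top U)^{1/2}\begin{bmatrix}\xi_k\\ Lx_k\end{bmatrix}.$$

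**Theorem 1** (Window bound). *For every $P\succeq0$ there is a certificate, depending only on $(A,C,M,P,r)$, such that $W$ has at most $r$ rows, $LV=0$, $\|L\|\le1$ and $\|L\|_F^2\le\tau$. For every horizon and every input process, the system (5) has the following properties.*

*(i) It is stable: $\rho(\hat A)<1$.*

*(ii) Its error is*
$$\mathcal E=\operatorname{tr}(LKL^\top)-\frac1T\sum_{k<T}\mathbb E\|w_k\|^2-\frac1T\mathbb E\|\xi_T\|^2\ \le\ \|K_{22}\|_{(\tau)}. \tag{6}$$

*(iii) The weight $P=P_{\mathbf u}$ minimizes the bound in (6) over all $P\succeq0$. With this weight and $\sigma_i=\sigma_i(P_{\mathbf u})$,*
$$\mathcal E\ \le\ \omega_r(\tau,P_{\mathbf u})\ \le\ \min\Big\{\tau\,\sigma_{r+1}^2,\ \sum_{i=r+1}^{r+p}\sigma_i^2\Big\}. \tag{7}$$

All proofs are in Appendix A. For every design weight, matched to the input or not, (6) replaces the trace of $K_{22}$ by the sum of its $\tau$ largest eigenvalues. The new bound is never larger, and it is strictly smaller whenever $\operatorname{rank}K_{22}>\tau$. For a flat discarded spectrum and $\tau\le n-r$, the gain is the factor $(n-r)/\tau$.

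The channels of S4D and SaShiMi have one output, so (7) gives $\mathcal E\le\sigma_{r+1}^2$. For layers with many outputs, as in S5, the second bound in (3) still shortens the window when the modes are close to the unit circle.

The reason for the gain is a trace identity. We find a matrix $X=W^\top W$ of rank at most $r$ for which $A^\top XA+C^\top C-X$ is positive semidefinite and vanishes on the $r$ dominant directions. This matrix is $L^\top L$. Its trace is $\tau-\operatorname{tr}\big(X(I-AA^\top)\big)\le\tau$, however many states are discarded.

### 3.3 Using an estimated weight

In practice $P_{\mathbf u}$ is replaced by a calibration estimate $\widehat P$. The next statement extends POISE's Proposition 1 to windows and allows an additive error, so neither matrix has to be invertible.

**Proposition 1** (Estimated weight). *Suppose that, in the original coordinates,*
$$(1-\eta)P_{\mathbf u}-\lambda Q^{-1}\preceq\widehat P\preceq(1+\eta)P_{\mathbf u}+\lambda Q^{-1},$$
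*where $\widehat P\succeq0$, $0\le\eta<1$ and $\lambda\ge0$. With design weight $\widehat P$, for every $t\ge0$,*
$$\|K_{22}\|_{(t)}\le\frac{\omega_r(t,\widehat P)+\lambda t}{1-\eta}\le\frac{(1+\eta)\,\omega_r(t,P_{\mathbf u})+2\lambda t}{1-\eta}.$$

The additive error is therefore multiplied by $\tau$ in our bound. In the tail bound it is multiplied by $n-r$.

## 4 FROM A FIXED POINT TO AN ALGORITHM

Theorem 1 rests on Brouwer's theorem. We can avoid the fixed point by letting the coefficients vary periodically. Algorithm 1 makes $N-1$ steps of the underlying recursion and closes the cycle with one truncation step. That step adds at most $r$ to the total residual trace, a cost that is spread over the whole period.

---
**Algorithm 1** Cyclic weighted truncation

**Require:** the system, weights $P$ and $M$, order $r$, period $N\ge1$

1. Pass to the coordinates of §3.1 and set $W_N=W_0=V^\top$.
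2. For $k=N-1,\dots,1$:
   - set $R_k=\begin{bmatrix}W_{k+1}A\\ C\end{bmatrix}$;
   - let the columns of $G_k$ be an orthonormal basis of the range of $R_kV$;
   - set $W_k=G_k^\top R_k$.
3. Set $R_0=\begin{bmatrix}W_1A\\ C\end{bmatrix}$ and $G_0=R_0V$.
4. **Return** $\begin{bmatrix}\hat A_k\\ \hat C_k\end{bmatrix}=G_k$ and $\hat B_k=W_{k+1}B$ for $0\le k<N$.
---

After the change of coordinates, the algorithm uses $O(Nrn(n+m+p))$ arithmetic operations. With coefficient indices read modulo $N$, the reduced system of *phase* $s$ is
$$\hat x_{k+1}=\hat A_{k+s}\hat x_k+\hat B_{k+s}u_k,\qquad \hat y_k=\hat C_{k+s}\hat x_k.$$
Denote its error by $\mathcal E_s$.

**Theorem 2** (Cyclic weighted truncation). *For every $P\succeq0$, period $N$, horizon and input process, the following hold.*

*(i) The reduced state has dimension at most $r$ at every step, and $\rho(\hat A_{N-1}\cdots\hat A_0)<1$.*

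*(ii) The errors satisfy*
$$\min_s\mathcal E_s\le\frac1N\sum_{s<N}\mathcal E_s\le\|K_{22}\|_{(\tau+r/N)}. \tag{8}$$
*At $P=P_{\mathbf u}$ the right side is $\omega_r(\tau+r/N,P_{\mathbf u})\le\big(1+\frac r{N\tau}\big)\,\omega_r(\tau,P_{\mathbf u})$.*

*(iii) The average of the $N$ phase outputs is produced by a stable time-invariant system with at most $Nr$ states. Its error is at most the right side of (8).*

A uniformly random phase, drawn independently of the input, meets (8) in expectation. A period $N\ge r/(\epsilon\tau)$ comes within a factor $1+\epsilon$ of Theorem 1, at every horizon. The price is $N$ sets of coefficients. These are shared by all streams, and each stream stores at most $r$ state variables.

For $N=1$ the algorithm returns WBT. Hence WBT at $P=P_{\mathbf u}$ already has error at most $\sigma_{r+1}^2+\dots+\sigma_{2r+p}^2$.

## 5 LOWER BOUNDS

### 5.1 The window is optimal

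**Theorem 3** (Sharpness). *Fix integers $r,d,p\ge1$ and numbers $0<t\le p$, $s_1\ge\dots\ge s_d>0$ and $\epsilon>0$. There are a horizon $T$ and a stable, controllable and observable system with $r+d$ states and $p$ outputs for which, with $M=I$ and standard white input:*

*(i) $\tau\le t$, and $|\sigma_{r+j}(P_{\mathbf u})-s_j|\le\epsilon$ for $1\le j\le d$;*

*(ii) every linear reduced system with at most $r$ states has*
$$\mathcal E\ge\sum_{j=1}^d\alpha_j(t)s_j^2-\epsilon .$$
*The reduced system may be time-varying or unstable, and it may have direct feedthrough.*

Thus, given an upper bound $t$ on $\tau$, the window $\omega_r(t,P_{\mathbf u})$ is the smallest valid error bound that is a continuous function of the discarded singular values.

### 5.2 Balanced truncation does not reach the window

**Proposition 2** (WBT can attain its tail). *For every $r\ge1$, $\beta>1$ and $\epsilon>0$, there are an input process, a horizon, and a stable, controllable and observable system with $2r$ states and one output such that, with $M=1$ and $P=P_{\mathbf u}$,*
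$$\sigma_1=\dots=\sigma_r=\beta,\qquad \sigma_{r+1}=\dots=\sigma_{2r}=1,\qquad \tau\le\epsilon.$$
*On this instance WBT has error at least $r-\epsilon$, while the reduction of Theorem 1 has error at most $\epsilon$.*

In particular, the term $r/N$ in (8) cannot be lowered at $N=1$.

## 6 CONCLUSION

For stable linear systems under arbitrary inputs, the worst-case error of reduction to $r$ states is a window of length $\tau\le p$ in the weighted spectrum. A time-invariant system meets this bound, and an explicit periodic system meets it up to any factor $1+\epsilon$.

We do not know a polynomial-time algorithm that meets (7) with both constant coefficients and only $r$ states. Our lower-bound examples have as many inputs as states, so better bounds may hold when there are few inputs. The results do not cover selective SSMs, and we have not tested the reductions on trained networks.

## A PROOFS

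### A.1 Three matrix facts

We work in the coordinates (2) unless stated otherwise.

**(F1)** (Douglas, 1966.) *If $R^\top R\preceq S^\top S$, then $U=RS^+$ satisfies $US=R$ and $\|U\|\le1$.* Here $S^+$ is the pseudoinverse. Indeed, $\ker S\subseteq\ker R$ gives $RS^+S=R$, and $\|RS^+z\|\le\|SS^+z\|\le\|z\|$.

**(F2)** *If $0\preceq D\preceq I$, $DV=0$ and $\operatorname{tr}D\le t$, then $\operatorname{tr}(DK)\le\|K_{22}\|_{(t)}$.* Indeed, $D=\operatorname{diag}(0,D_{22})$. In an orthonormal eigenbasis of $K_{22}$, the diagonal entries $d_j$ of $D_{22}$ lie in $[0,1]$ and sum to at most $t$. Under these constraints, $\sum_jd_j\lambda_j(K_{22})$ is largest at $d_j=\alpha_j(t)$.

**(F3)** *Put $Y(X):=A^\top XA+C^\top C$. If $0\preceq X\preceq I$, then $0\preceq Y(X)\preceq I$ and $\operatorname{tr}Y(X)\le\operatorname{tr}X+\tau$.* The first claim follows from (2). The second follows from $AA^\top\preceq I$ and $\|C\|_F^2=\tau$.

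### A.2 Stability and error of a certificate

We treat periodic certificates, so that one lemma serves both upper bounds.

**Lemma 1.** *Let $(W_k,L_k,U_k)$ have period $N$. Suppose that each $W_k$ has full row rank, that $\|U_k\|\le1$, and that*
$$\begin{bmatrix}W_{k+1}A\\ C\end{bmatrix}=U_k\begin{bmatrix}W_k\\ L_k\end{bmatrix}. \tag{9}$$
*Let $\hat A_k,\hat C_k$ form the first block column of $U_k$, and run $\hat x_{k+1}=\hat A_k\hat x_k+W_{k+1}Bu_k$, $\hat y_k=\hat C_k\hat x_k$. Define $\xi_k,w_k$ as in §3.2, using $(W_k,L_k,U_k)$. Then $\rho(\hat A_{N-1}\cdots\hat A_0)<1$, and along every trajectory*
$$\sum_{k<T}\|y_k-\hat y_k\|^2=\sum_{k<T}\|L_kx_k\|^2-\sum_{k<T}\|w_k\|^2-\|\xi_T\|^2. \tag{10}$$

*Proof. The identity.* The input cancels in $\xi_{k+1}=W_{k+1}Ax_k-\hat A_k\hat x_k$. Applying (9) to $x_k$ therefore gives
$$\begin{bmatrix}\xi_{k+1}\\ y_k-\hat y_k\end{bmatrix}=U_k\begin{bmatrix}\xi_k\\ L_kx_k\end{bmatrix}.$$
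Taking squared norms,
$$\|\xi_{k+1}\|^2+\|y_k-\hat y_k\|^2=\|\xi_k\|^2+\|L_kx_k\|^2-\|w_k\|^2.$$
Sum over $k<T$ and use $\xi_0=0$.

*Stability.* Suppose that $\hat A_{N-1}\cdots\hat A_0v_0=\mu v_0$ for a complex vector $v_0\ne0$, with $|\mu|\ge1$. Put $v_{k+1}=\hat A_kv_k$. Since $U_k$ is a contraction,
$$\|v_{k+1}\|^2+\|\hat C_kv_k\|^2\le\|v_k\|^2.$$
Also $\|v_N\|\ge\|v_0\|$. Hence $|\mu|=1$, all the $v_k$ have the same norm, and $\hat C_kv_k=0$.

A contraction $U$ with $\|Uz\|=\|z\|$ satisfies $U^\top Uz=z$. With $z=(v_k,0)$, this gives $[\,v_{k+1}^*\ \ 0\,]\,U_k=[\,v_k^*\ \ 0\,]$. Multiplying (9) on the left by $[\,v_{k+1}^*\ \ 0\,]$ yields $v_{k+1}^*W_{k+1}A=v_k^*W_k$. Over one period,
$$v_0^*W_0=v_N^*W_NA^N=\bar\mu\,v_0^*W_0A^N.$$
The row vector $v_0^*W_0$ is nonzero because $W_0$ has full row rank. So $A^N$ has an eigenvalue of modulus one, which contradicts $\rho(A)<1$. □

### A.3 Proof of Theorem 1

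*Proof. The fixed point.* Let $\mathcal X$ be the compact convex set of symmetric matrices with $0\preceq X\preceq I$. For $\epsilon>0$ and $X\in\mathcal X$, write $Y=Y(X)$ and $H=V^\top YV$, and define
$$\Psi_\epsilon(X):=YV(H+\epsilon I)^{-1}V^\top Y.$$
This map is continuous, and its values have rank at most $r$. With $Z=Y^{1/2}V$,
$$\Psi_\epsilon(X)=Y^{1/2}\,Z(Z^\top Z+\epsilon I)^{-1}Z^\top\,Y^{1/2}.$$
The middle matrix $Z(Z^\top Z+\epsilon I)^{-1}Z^\top$ lies between $0$ and $I$. By (F3), $0\preceq\Psi_\epsilon(X)\preceq Y\preceq I$. Moreover,
$$V^\top\big(Y-\Psi_\epsilon(X)\big)V=H-H(H+\epsilon I)^{-1}H=\epsilon H(H+\epsilon I)^{-1}\preceq\epsilon I.$$

Brouwer's theorem states that a continuous self-map of a nonempty compact convex subset of a Euclidean space has a fixed point. Let $X_\epsilon$ be a fixed point of $\Psi_\epsilon$. Then
$$\operatorname{rank}X_\epsilon\le r,\qquad Y(X_\epsilon)-X_\epsilon\succeq0,\qquad V^\top\big(Y(X_\epsilon)-X_\epsilon\big)V\preceq\epsilon I.$$
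By compactness, $X_\epsilon\to X\in\mathcal X$ along some sequence $\epsilon\to0$. Matrices of rank at most $r$ form a closed set, so $\operatorname{rank}X\le r$.

The matrix $D:=Y(X)-X$ satisfies $D\succeq0$ and $V^\top DV=0$. Hence $D^{1/2}V=0$. By (F3), $D\preceq I$ and $\operatorname{tr}D\le\tau$.

*The certificate.* Factor $X=W^\top W$ with $W$ of full row rank, and set $L=D^{1/2}$. These matrices have the properties listed in the theorem, and
$$(WA)^\top(WA)+C^\top C=W^\top W+L^\top L.$$
By (F1) there is a contraction $U$ satisfying (4).

*Parts (i) and (ii): stability and error.* Lemma 1 with $N=1$ gives stability. Taking expectations in (10) and dividing by $T$ gives the identity in (6). The inequality follows from (F2), since $\operatorname{tr}(LKL^\top)=\operatorname{tr}(DK)$.

*Part (iii): the best weight.* For every design weight, the eigenvalues of $K$ are the numbers $\sigma_i(P_{\mathbf u})^2$. The block $K_{22}$ is obtained by deleting $r$ rows and the matching columns. Cauchy interlacing gives $\lambda_j(K_{22})\ge\lambda_{r+j}(K)$, so $\|K_{22}\|_{(t)}\ge\omega_r(t,P_{\mathbf u})$ for all $t$. At $P=P_{\mathbf u}$ we have $K=\Lambda^2$, and equality holds. The last inequality in (7) follows from $\sum_j\alpha_j(\tau)=\tau$ and $\tau\le p$. □

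### A.4 Proof of Proposition 1

*Proof.* In the coordinates built from $\widehat P$, the assumption reads
$$(1-\eta)K-\lambda I\preceq\Lambda^2\preceq(1+\eta)K+\lambda I.$$
Ordered eigenvalues are monotone in the semidefinite order. The trailing block of the left inequality gives
$$(1-\eta)\lambda_j(K_{22})\le\sigma_{r+j}(\widehat P)^2+\lambda.$$
The right inequality gives
$$\sigma_{r+j}(\widehat P)^2\le(1+\eta)\sigma_{r+j}(P_{\mathbf u})^2+\lambda.$$
Multiply both by $\alpha_j(t)$ and sum over $j$. □

### A.5 Proof of Theorem 2

*Proof.* We complete the output of Algorithm 1 to a periodic certificate. Note that $R_k^\top R_k=Y(W_{k+1}^\top W_{k+1})$. Starting from $\|W_N\|=1$, downward induction and (F3) give
$$\|W_k\|\le1,\qquad \|R_k\|\le1,\qquad \|R_k\|_F^2\le\|W_{k+1}\|_F^2+\tau\qquad(0\le k<N). \tag{11}$$

*The steps $1\le k<N$.* Complete $G_k$ to an orthogonal matrix $U_k=[\,G_k\ \ G_k'\,]$, and put $L_k=G_k'^\top R_k$. Then (9) holds and $\|L_k\|\le1$. The columns of $G_k$ span the range of $R_kV$. Therefore $L_kV=0$, and $W_kV=G_k^\top R_kV$ has full row rank and at most $r$ rows. The same is then true of $W_k$. By orthogonality and (11),
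$$\|L_k\|_F^2=\|R_k\|_F^2-\|W_k\|_F^2\le\tau+\|W_{k+1}\|_F^2-\|W_k\|_F^2. \tag{12}$$

*The closing step.* Write $R_0=[\,G_0\ \ R'\,]$. By (11), $G_0G_0^\top+R'R'^\top\preceq I$. Put
$$\Delta=(I-G_0G_0^\top)^{1/2},\qquad U_0=[\,G_0\ \ \Delta\,],\qquad L_0=[\,0\ \ \Delta^+R'\,],$$
where the zero block has $r$ columns. Since $R'R'^\top\preceq\Delta^2$, the transpose of (F1) gives $\Delta\Delta^+R'=R'$ and $\|L_0\|\le1$. Thus (9) holds with $W_0=V^\top$. Also $U_0U_0^\top=I$ and $L_0V=0$.

Let $(f_j)$ be an orthonormal eigenbasis of $G_0G_0^\top$, with eigenvalues $a_j$, and put $b_j=\|R'^\top f_j\|^2$. Then $a_j+b_j\le1$, so
$$(a_j+b_j)(1-a_j)-b_j=a_j(1-a_j-b_j)\ge0.$$
It follows that
$$\|L_0\|_F^2=\sum_{j:\,a_j<1}\frac{b_j}{1-a_j}\le\sum_j(a_j+b_j)=\|R_0\|_F^2\le\tau+\|W_1\|_F^2. \tag{13}$$

*Part (i).* We have verified all the hypotheses of Lemma 1, which gives stability. Each $W_k$ has at most $r$ rows.

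*Part (ii).* Adding (12) and (13) telescopes to
$$\sum_{k<N}\|L_k\|_F^2\le N\tau+\|W_N\|_F^2=N\tau+r.$$
So $\bar D:=\frac1N\sum_{k<N}L_k^\top L_k$ satisfies $0\preceq\bar D\preceq I$, $\bar DV=0$ and $\operatorname{tr}\bar D\le\tau+r/N$.

A shift of a periodic certificate is again a periodic certificate. Apply (10) to each shift and average:
$$\frac1N\sum_{s<N}\mathcal E_s\le\frac1T\sum_{k<T}\frac1N\sum_{s<N}\mathbb E\|L_{k+s}x_k\|^2=\operatorname{tr}(\bar DK).$$
Now (F2) gives (8). At $P=P_{\mathbf u}$ we have $K=\Lambda^2$. The final inequality of part (ii) holds because $t\mapsto\omega_r(t,P_{\mathbf u})$ is concave and vanishes at zero.

*Part (iii).* Run all phases in parallel. Let $z_k^{(j)}$ be the state at time $k$ of the copy with $k+s\equiv j\pmod N$. Then
$$z_{k+1}^{(j+1)}=\hat A_jz_k^{(j)}+\hat B_ju_k,$$
and the average output is $\frac1N\sum_j\hat C_jz_k^{(j)}$. This system is time-invariant and has at most $Nr$ states. The $N$th power of its state matrix is block diagonal, and its blocks are cyclic rearrangements of the product in part (i). They have the same nonzero eigenvalues as that product, so the system is stable. By convexity, its error is at most $\frac1N\sum_s\mathcal E_s$. □

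### A.6 Proof of Theorem 3

*Proof. The system.* This proof does not use the coordinates (2). Replacing $t$ by $\min\{t,d\}$ leaves $\alpha_1(t),\dots,\alpha_d(t)$ unchanged, so assume $t\le d$. Put $n=r+d$ and $q=\lceil t\rceil\le\min\{p,d\}$.

For small $h>0$, give each state $i$ a rate $\theta_i\in(0,1)$ and an output channel $c(i)$ as follows.

- For $j\le q$, state $r+j$ has rate $\alpha_j(t)-nh$ and channel $j$.
- The other $n-q$ states have the rates $h,h^2,\dots,h^{n-q}$, in any order, and channel $1$.

Then $\sum_i\theta_i\le t$. Put $\beta_i=s_1h^{-n/2}$ for $i\le r$, and $\beta_{r+j}=s_j$ for $j\le d$. Define
$$A=\operatorname{diag}\big(\sqrt{1-\theta_i}\big),\qquad B=\operatorname{diag}\big(\beta_i\sqrt{\theta_i}\big),\qquad Ce_i=\sqrt{\theta_i}\,e_{c(i)}.$$
The system is stable, and it is controllable because $B$ is invertible.

*Part (i): the spectrum.* We have $Q_{ii}=1$, and $Q_{il}=0$ when $c(i)\ne c(l)$. For distinct states in the same channel, labelled so that $\theta_l<\theta_i$,
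$$0\le Q_{il}=\frac{\sqrt{\theta_i\theta_l}}{1-\sqrt{(1-\theta_i)(1-\theta_l)}}\le2\sqrt{\theta_l/\theta_i}=O(\sqrt h).$$
Thus $Q\to I$ as $h\to0$. For small $h$ the system is observable, and (3) gives $\tau\le\sum_i\theta_i\le t$.

Under standard white input, $\mathbb E[x_kx_k^\top]=\operatorname{diag}\big(\beta_i^2(1-(1-\theta_i)^k)\big)$. So $P_{\mathbf u}\to P_\infty:=\operatorname{diag}(\beta_i^2)$ as $T\to\infty$. The $\beta_i$ are nonincreasing, and therefore
$$\lambda_{\min}(Q)\,s_j^2\le\sigma_{r+j}(P_\infty)^2\le\lambda_{\max}(Q)\,s_j^2.$$
Part (i) holds when $h$ is small and then $T$ is large.

*Part (ii): the error.* Let $\mathcal O_\ell$ stack $C,CA,\dots,CA^{\ell-1}$. For $1\le\ell<T$, the input $u_{T-1-\ell}$ acts on $(y_{T-\ell},\dots,y_{T-1})$ through $\mathcal O_\ell B$. It acts on the corresponding reduced outputs through a matrix $Z_\ell$. This matrix factors through the reduced state at time $T-\ell$, so it has rank at most $r$.

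Inputs at different times are uncorrelated, so their contributions to the error add. By the Eckart–Young theorem,
$$T\mathcal E\ge\sum_{\ell=1}^{T-1}\|\mathcal O_\ell B-Z_\ell\|_F^2\ge\sum_{\ell=1}^{T-1}\sum_{i>r}\lambda_i(B^\top\mathcal O_\ell^\top\mathcal O_\ell B)\ge\sum_{\ell=1}^{T-1}\lambda_{\min}(\mathcal O_\ell^\top\mathcal O_\ell)\sum_{i>r}\lambda_i(B^\top B).$$
The first $r$ diagonal entries of $B^\top B$ are at least $s_1^2$, and the others are at most $s_1^2$. Hence $\sum_{i>r}\lambda_i(B^\top B)=\sum_j\theta_{r+j}s_j^2$.

The resulting lower bound on $\mathcal E$ does not depend on the reduced system. Since $\mathcal O_\ell^\top\mathcal O_\ell\to Q$, it tends to $\lambda_{\min}(Q)\sum_j\theta_{r+j}s_j^2$ as $T\to\infty$. This in turn tends to $\sum_j\alpha_j(t)s_j^2$ as $h\to0$. Choose $h$ small and then $T$ large. □

### A.7 Proof of Proposition 2

*Proof. The system.* Let $\Omega$ be the $r\times r$ cyclic permutation matrix. For small $\phi\in(0,\pi/(2r))$, put
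$$a=\cos\phi,\qquad b=\sin\phi,\qquad \gamma=\sqrt{1-rb^2},\qquad \Gamma=\operatorname{diag}(\gamma,1,\dots,1)\in\mathbb R^{r\times r}.$$
Define
$$\Theta=\begin{bmatrix}a\Omega&b\Omega\\-b\Omega&a\Omega\end{bmatrix},\qquad A=\Theta\begin{bmatrix}\Gamma&0\\0&I\end{bmatrix},\qquad B=I,\qquad C=\sqrt r\,b\,e_1^\top.$$
The matrix $\Theta$ is orthogonal, so $A^\top A+C^\top C=I$.

Suppose that $Av=\mu v$ with $v\ne0$ and $|\mu|\ge1$. Then $Cv=0$, so $v_1=0$ and $\Theta v=\mu v$. The eigenvalues $e^{\pm\mathrm i\phi}e^{2\pi\mathrm ij/r}$ of $\Theta$ are distinct. Its eigenvectors are thus multiples of tensor products of $(1,\pm\mathrm i)$ with Fourier vectors, and these have no zero entry. This contradiction shows that $A$ is stable. Consequently $Q=I$, the system is observable, and $\tau=rb^2$. It is controllable because $B=I$.

*The input.* Let $T\ge2$, and let $(g',g)\in\mathbb R^r\times\mathbb R^r$ be centred with covariance $\frac T{T-1}\operatorname{diag}(\beta^2I,I)$. Prescribe $x_0=0$ and $x_k=(\Omega^kg',\Omega^kg)$ for $k\ge1$, by taking $u_k=x_{k+1}-Ax_k$. Then $P_{\mathbf u}=\operatorname{diag}(\beta^2I,I)$. The singular values are as claimed, and WBT keeps the first $r$ coordinates.

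*The error of WBT.* Let $\xi_k$ be the error in the retained coordinates. Then $\xi_0=\xi_1=0$, and for $k\ge1$,
$$\xi_{k+1}=a\Omega\Gamma\xi_k+b\Omega^{k+1}g,\qquad y_k-\hat y_k=\sqrt r\,b\,e_1^\top\xi_k.$$
Put $\zeta_k=\Omega^{-k}\xi_k$, and define $j(k)$ by $e_{j(k)}=\Omega^{-k}e_1$. Then
$$\zeta_{k+1}=a\big(I-(1-\gamma)e_{j(k)}e_{j(k)}^\top\big)\zeta_k+bg,\qquad y_k-\hat y_k=\sqrt r\,b\,(\zeta_k)_{j(k)}.$$
This recursion is diagonal. So $y_k-\hat y_k=\kappa_kg_{j(k)}$ for deterministic numbers $\kappa_k$ that do not depend on $T$.

The index $j(k)$ visits each coordinate once in every $r$ steps. Hence
$$\kappa_{k+r}=\gamma a^r\kappa_k+\sqrt r\,b^2(1+a+\dots+a^{r-1}),$$
and so
$$\kappa_k\to\kappa:=\frac{\sqrt r\,b^2(1+a+\dots+a^{r-1})}{1-\gamma a^r}.$$
The error of WBT is $\frac1{T-1}\sum_{k=1}^{T-1}\kappa_k^2$, which tends to $\kappa^2$ as $T\to\infty$. As $\phi\to0$ we have $1-\gamma a^r=rb^2+O(b^4)$, so $\kappa^2\to r$.

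Choose $\phi$ so small that $\tau\le\epsilon$ and $\kappa^2\ge r-\epsilon/2$, and then choose $T$ large. WBT has error at least $r-\epsilon$, while (7) gives a reduction with error at most $\tau\sigma_{r+1}^2\le\epsilon$. □
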